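\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newcommand{\Id}{\mathsf I}
\newcommand{\Rub}{R_{\mathrm{ub}}}

\begin{document}
\title{Higher-order Common Information of\\ Gaussian Vectors and Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The higher-order common information (HCI) of $n$ random variables was defined by {\O}stergaard through a cascade of information bottlenecks, and evaluated by him for scalar Gaussian sources. We determine the HCI of any number of jointly Gaussian sources of finite or countably infinite dimension, provided that their pairwise mutual informations are finite. It is given by an explicit operator recursion, optimized over a reference source and an ordering. For scalars, the best ordering is found by sorting. When the number and the dimension of the sources are part of the input, we prove that approximating the HCI to within one bit is NP-hard. The recursion also shows that adding a source can increase the HCI, which answers the monotonicity question in the negative. Finally, for scalar Gaussian sources with absolute correlations in $(0,1)$, we prove that the relaxed upper bound to the HCI is strict for every $n\geq4$, and we find its per-sample limit for long i.i.d.\ blocks.
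\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{easurements} from sensor arrays, groups of electrodes, or time windows are vectors, and a measure of the information they share should be computable at least when they are Gaussian. For two Gaussian vectors, the mutual information \cite{gy} and Wyner's common information \cite{wyner,satpathy} are sums over the canonical correlations $\rho_k$:
\begin{equation}
I=\frac12\sum_k\log\frac1{1-\rho_k^2},\quad
C_W=\frac12\sum_k\log\frac{1+\rho_k}{1-\rho_k}.
\end{equation}
The G\'acs--K\"orner common information \cite{gk} vanishes unless some $\rho_k$ equals one. For more than two Gaussian sources, there are recent formulas for the redundancy about a designated target variable \cite{lyu,kolchinsky}.

{\O}stergaard \cite{hci} proposed a measure that needs no target, the higher-order common information (HCI) $R(X_1,\dotsc,X_n)$. One source is passed through $n-2$ information bottlenecks \cite{tishby}. Each bottleneck is aimed at a new source, and its rate is the information that its input carries about that source. The main theorem of \cite{hci} states that for \emph{scalar} jointly Gaussian sources:
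\begin{equation}\label{eq:scalar}
R=\min_i-\frac12\log\Bigl(1-r_{i,(1)}^2\prod_{p=2}^{n-1}r_{i,(p)}^{\,2^{p-1}}\Bigr),
\end{equation}
where $r_{i,(1)}\leq\dots\leq r_{i,(n-1)}$ are the absolute correlations between $X_i$ and the other sources. The same paper shows that a relaxed upper bound $\Rub$ equals $R$ for three scalar Gaussian sources. It also expects that adding a source never increases the HCI, and proves this under an additional dominance assumption \cite[Lemma~9]{hci}.

A single Gaussian bottleneck is well understood. Chechik \emph{et al.} \cite{chechik} found the best linear Gaussian encoder, Globerson and Tishby \cite{globerson} proved that it is optimal among all encoders, and \cite{dikshtein} gives the solution in water-filling form and treats stationary processes. Kline and Palmer \cite{kline} showed that optimal Gaussian encoders with the same target compose to an optimal encoder. These results do not by themselves determine the HCI. Its definition ranges over all optimal encoders at every stage, and each of them is then evaluated against targets for which it was not designed.

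In this paper, we determine the HCI of jointly Gaussian vectors and sequences with finite pairwise mutual informations (Theorem~\ref{thm:main}). Let $K_{ij}$ be the operator whose eigenvalues are the squared canonical correlations of $X_i$ and $X_j$. We prove that:
\begin{equation}
R=\min_i\max_\pi\min_{j\neq i}-\frac12\log\det(\Id-Q_{n-1}K_{ij}),
\end{equation}
where $Q_{n-1}$ is obtained from the identity by $n-2$ explicit updates that depend on the reference $i$ and the ordering $\pi$. The dimensions may differ, and the operators need not commute. The proof follows the plan of \cite{hci}, which is to identify every optimizer of one stage and then to use induction. We identify the optimizers in any dimension by combining channel enhancement \cite{wss,liu} with the equality case of the Shannon--Stam inequality.

The formula has two consequences with no scalar counterpart. First, a fourth source can raise the HCI from zero to an arbitrarily large value, if the dimensions are large enough (Theorem~\ref{thm:mono}). Second, unless $\mathrm P=\mathrm{NP}$, there is no formula for vectors that can be evaluated in polynomial time, as \eqref{eq:scalar} can (Theorem~\ref{thm:hard}). For finite alphabets, a single bottleneck is already NP-hard \cite{bruno}. Here each bottleneck is easy, and the difficulty lies in their order.

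We also settle when the upper bound is tight for scalar Gaussian sources with $0<|\rho_{ij}|<1$: it is strict whenever $n\geq4$ (Theorem~\ref{thm:ub}). For long i.i.d.\ blocks of such sources with a common correlation $\rho$, the per-sample values of $R$ and $\Rub$ tend to:
\begin{equation}
-\frac12\log\bigl(1-\rho^{2^{n-1}}\bigr)
\quad\text{and}\quad
-\frac12\log\bigl(1-\rho^{2(n-1)}\bigr),
\end{equation}
respectively.

\subsection{Notation}
We write $\mathbf X=(X_1,\dotsc,X_n)$, and $\mathbf X^{\otimes N}$ for the $n$ sources obtained by collecting $N$ i.i.d.\ copies of $\mathbf X$, source by source. All random variables take values in standard Borel spaces. Two of them are \emph{equivalent} if each is almost surely a function of the other, and $A-B-C$ denotes a Markov chain. The function $\log$ has base two, $x_+\triangleq\max\{x,0\}$, and $\log^+x\triangleq(\log x)_+$. We set $\psi(x)\triangleq-\frac12\log(1-x)$. The identity operator is $\Id$, and $A^*$ is the adjoint of $A$.

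\subsection{Paper organization}
Section~\ref{sec:def} recalls the definitions. Section~\ref{sec:gauss} contains the main theorem and its closed-form special cases. Section~\ref{sec:prop} treats monotonicity and complexity, and Section~\ref{sec:ub} the upper bound. The appendix holds the proofs of Theorems~\ref{thm:main}, \ref{thm:hard} and~\ref{thm:ub}.

\section{Higher-order common information}\label{sec:def}

\subsection{Definition of HCI}
A random variable $S$ is \emph{target-minimal} for $Y$ if every function $G=g(S)$ with $Y-G-S$ is equivalent to $S$.

\begin{definition}[HCI, from \cite{hci}]\label{def:hci}
Fix a reference $i$ and an ordering $\pi(1),\dotsc,\pi(n-1)$ of the other indices. An \emph{optimal chain} is a sequence $T_1=X_i,T_2,\dotsc,T_{n-1}$ in which each $T_{\ell+1}$ maximizes $I(S;X_{\pi(\ell)})$ over all $S$ that satisfy:
\begin{align*}
&\text{(MC)}\quad S-T_\ell-\mathbf X,\\
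&\text{(IM)}\quad I(S;T_\ell)\leq I(T_\ell;X_{\pi(\ell)}),\\
&\text{(TM)}\quad S\text{ is target-minimal for }X_{\pi(\ell)}.
\end{align*}
With the supremum taken over optimal chains, the HCI is:
\begin{equation}\label{eq:def}
R(\mathbf X)\triangleq\min_i\max_\pi\,\sup\,\min_j I(T_{n-1};X_j).
\end{equation}
\end{definition}

The MC constraints give $T_\ell-X_i-\mathbf X$. By data processing, the index $j=i$ may therefore be left out of the last minimum.

\subsection{Upper Bound to the HCI}
We call a chain \emph{feasible} if every stage satisfies (MC) and (IM). Taking the supremum in \eqref{eq:def} over all feasible chains defines the upper bound $\Rub(\mathbf X)\geq R(\mathbf X)$ of \cite{hci}.

\section{HCI for Gaussian Sources of Any Dimension}\label{sec:gauss}

We first introduce the operators that take the place of the correlations in \eqref{eq:scalar}. A \emph{Gaussian family} is a finite or countable collection of zero-mean jointly Gaussian real random variables. This includes vectors with singular covariance, sequences, and continuous processes observed through their values at rational times.

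For a Gaussian family $V$, let $\mathcal H_V$ be its closed linear span in $L^2$, and let $P_V$ be the orthogonal projection onto $\mathcal H_V$. On zero-mean variables jointly Gaussian with $V$, this projection is the conditional expectation given $V$. For jointly Gaussian families $V$ and $Y$, define:
\begin{equation}
K_{VY}\triangleq P_VP_Y|_{\mathcal H_V},\qquad K_{ij}\triangleq K_{X_iX_j}.
\end{equation}
For vectors with covariance blocks $\Sigma_{ij}$ and nonsingular marginal covariances, $K_{ij}$ is represented by the matrix:
\begin{equation}
\Sigma_{ii}^{-1/2}\Sigma_{ij}\Sigma_{jj}^{-1}\Sigma_{ji}\Sigma_{ii}^{-1/2}.
\end{equation}
A positive semidefinite operator $M$ is \emph{admissible} if it has finite trace and $\|M\|<1$. We then set:
\begin{equation}
J(M)\triangleq-\frac12\log\det(\Id-M).
\end{equation}
By the Gelfand--Yaglom theorem \cite{gy}, $I(V;Y)$ is finite if and only if $K_{VY}$ is admissible, and then $I(V;Y)=J(K_{VY})$.

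Let $M\neq0$ be admissible, with positive eigenvalues $m_1\geq m_2\geq\cdots$, and put $\gamma_k\triangleq m_k/(1-m_k)$. Its \emph{water level} is:
\begin{equation}\label{eq:theta}
\theta(M)\triangleq\max_{p\geq1}\bigl(\gamma_1\cdots\gamma_p\det(\Id-M)\bigr)^{1/p},
\end{equation}
where $p$ does not exceed the rank of $M$. This is the unique solution $\theta>0$ of:
\begin{equation}\label{eq:water}
\frac12\sum_k\log^+\frac{\gamma_k}{\theta}=J(M).
\end{equation}
Indeed, the left side decreases continuously and strictly from $\infty$ to $0$ on $(0,\gamma_1]$, where it equals $\max_{p\geq1}\frac12\log(\gamma_1\cdots\gamma_p/\theta^p)$.

Finally, let $f_\theta(0)\triangleq0$ and, for $0<m<1$:
\begin{equation}
f_\theta(m)\triangleq\Bigl(1+\theta-\frac\theta m\Bigr)_+,
\end{equation}
so that $f_\theta(m_k)=(1-\theta/\gamma_k)_+$. We write $\Phi(M)\triangleq f_{\theta(M)}(M)$, where the function is applied to the eigenvalues, and $\Phi(0)\triangleq0$. The operator $\Phi(M)$ has finite rank, and $0\preceq\Phi(M)\preceq\Id$.

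\begin{theorem}[HCI for Gaussian vectors and processes]\label{thm:main}
Let $n\geq2$, and let $X_1,\dotsc,X_n$ be jointly Gaussian families with $I(X_i;X_j)<\infty$ for all $i\neq j$. For a reference $i$ and an ordering $\pi$, define operators on $\mathcal H_{X_i}$ by $Q_1=\Id$ and:
\begin{equation}\label{eq:rec}
Q_{\ell+1}=Q_\ell^{1/2}\,\Phi\bigl(Q_\ell^{1/2}K_{i\pi(\ell)}Q_\ell^{1/2}\bigr)\,Q_\ell^{1/2},
\end{equation}
for $\ell=1,\dotsc,n-2$. Then optimal chains exist, and:
\begin{equation}\label{eq:main}
R(\mathbf X)=\min_i\max_\pi\min_{j\neq i}J\bigl(Q_{n-1}^{1/2}K_{ij}Q_{n-1}^{1/2}\bigr).
\end{equation}
More precisely, every optimal chain satisfies:
\begin{equation}\label{eq:allinfo}
I(T_\ell;X_j)=J\bigl(Q_\ell^{1/2}K_{ij}Q_\ell^{1/2}\bigr),\quad j\neq i,
\end{equation}
and each $T_\ell$ with $\ell\geq2$ is equivalent to a finite-dimensional vector that is jointly Gaussian with $\mathbf X$. Equations \eqref{eq:main} and \eqref{eq:allinfo} remain true if (TM) is removed from Definition~\ref{def:hci}.
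\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
If a stage has an infinite budget, all target-minimal auxiliaries of infinite relevance are tied. Theorem~\ref{thm:main} makes no claim about the supremum over such ties. For scalars, its hypothesis reads $|\rho_{ij}|<1$, which is also assumed where \cite[Lemma~10]{hci} characterizes the optimizers.
\end{remark}

If the first stage keeps only one canonical mode, the recursion can be solved and the rest of the ordering is found by sorting.

\begin{corollary}[One dominant mode]\label{cor:one}
In Theorem~\ref{thm:main}, let $n\geq3$. Suppose that every $K_{ia}$, $a\neq i$, is nonzero and either has rank one or satisfies $\gamma_2\leq\gamma_1\det(\Id-K_{ia})$. For each pair $(i,a)$, let $u$ be a unit top eigenvector of $K_{ia}$, let $c=1-2^{-2I(X_i;X_a)}$, and let $s_j=\langle u,K_{ij}u\rangle$. Let $s_{(1)}\leq\dots\leq s_{(n-2)}$ be the order statistics of $(s_j)_{j\neq i,a}$. Then:
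\begin{equation}\label{eq:one}
R(\mathbf X)=\min_i\max_{a\neq i}\psi\Bigl(c^{2^{n-3}}\bigl(\min_{j\neq i}s_j\bigr)\prod_{p=2}^{n-2}s_{(p)}^{2^{p-2}}\Bigr).
\end{equation}
\end{corollary}
\begin{IEEEproof}
Let $\pi(1)=a$. By hypothesis, $\theta=\gamma_1\det(\Id-K_{ia})$ solves \eqref{eq:water}, so $Q_2=c\,uu^*$. For $M=m\,uu^*$ with $m>0$, we have $\theta(M)=m$ and $\Phi(M)=M$. Hence $Q_\ell=q_\ell uu^*$ for $\ell\geq2$, with $q_{\ell+1}=q_\ell^2s_{\pi(\ell)}$, and:
\begin{equation}
q_{n-1}=c^{2^{n-3}}\prod_{\ell=2}^{n-2}s_{\pi(\ell)}^{2^{n-2-\ell}}.
\end{equation}
The terminal value is $\psi(q_{n-1}\min_{j\neq i}s_j)$. It is largest when the remaining sources are taken in decreasing order of $s_j$.
\end{IEEEproof}

For scalars, $c=\rho_{ia}^2$ and $s_j=\rho_{ij}^2$. The best $a$ is the source most correlated with $X_i$, and \eqref{eq:one} becomes \eqref{eq:scalar}.

The next case allows any number of active modes. It covers $X_j=U+Z_j$ with i.i.d.\ Gaussian noise vectors $Z_j$, and it reflects the composition property found in \cite{kline}.

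\begin{corollary}[Equicorrelated Gaussian families]\label{cor:equi}
In Theorem~\ref{thm:main}, suppose that $K_{ij}$ is nonzero and does not depend on $j\neq i$. Let $M_1=K_{12}$ have eigenvalues $m_k$, let $M_{\ell+1}=M_\ell\Phi(M_\ell)$, and let $\Lambda=\prod_{\ell=1}^{n-2}(1+\theta(M_\ell))$. Then:
\begin{equation}
R(\mathbf X)=\frac12\sum_k\log^+\frac1{\Lambda(1-m_k)}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
The operators $K_{ij}$ and $K_{ji}$ have the same positive eigenvalues, so all references and orderings give the same value. For $i=1$, each $Q_\ell$ is a function of $K_{12}$, and $M_\ell=Q_\ell K_{12}$. It remains to iterate the identity $1-mf_\theta(m)=\min\{1,(1+\theta)(1-m)\}$.
\end{IEEEproof}

\begin{example}
Take two independent equicorrelated scalar triples, with $\rho^2=1/2$ and $\rho^2=1/3$, and combine them into three two-dimensional sources. Then $\theta=1/\sqrt6$, and:
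\begin{equation}
R=\frac12\log\frac{3}{(1+1/\sqrt6)^2}\approx0.2986\ \text{bits}.
\end{equation}
The two scalar values sum to $\frac12\log\frac32\approx0.2925$ bits. Thus \eqref{eq:scalar} cannot be applied coordinate by coordinate, even when the coordinates are independent. \hfill$\triangle$
\end{example}

\begin{corollary}[Identical copies]\label{cor:copies}
Under the hypotheses of Theorem~\ref{thm:main}, $R(\mathbf X^{\otimes N})=N R(\mathbf X)$.
\end{corollary}
\begin{IEEEproof}
Replacing $M$ by the direct sum of $N$ copies multiplies both sides of \eqref{eq:water} by $N$ and leaves $\theta$ unchanged. Hence every operator in \eqref{eq:rec} is replaced by $N$ copies of itself.
\end{IEEEproof}

\section{Properties of the Gaussian HCI}\label{sec:prop}

\subsection{Failure of Monotonicity}
Data processing gives $R(X_1,X_2,X_3)\leq I(X_1;X_2)=R(X_1,X_2)$. Monotonicity can therefore first fail at $n=4$, and it does.

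\begin{theorem}[Adding a source can increase the HCI]\label{thm:mono}
For every $L>0$, there are jointly Gaussian vectors with a nonsingular joint covariance matrix such that:
\begin{equation}
R(X_1,X_2,X_3)=0,\quad R(X_1,X_2,X_3,X_4)>L.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $A,B,C,Z_2,Z_3,Z_4$ be independent standard Gaussian variables, and set:
\begin{align*}
X_1&=(A,B), & X_2&=A+C+Z_2,\\
X_3&=B+C+Z_3, & X_4&=A+B+Z_4.
\end{align*}
Every $K_{ij}$ has rank one, so Corollary~\ref{cor:one} applies. With $w=(1,1)^*/\sqrt2$, we have:
\begin{equation*}
K_{12}=\operatorname{diag}(\tfrac13,0),\quad
K_{13}=\operatorname{diag}(0,\tfrac13),\quad
K_{14}=\tfrac23ww^*.
\end{equation*}
Moreover, $K_{21}=K_{31}=\frac13$, $K_{41}=\frac23$, and $K_{ij}=\frac19$ for distinct $i,j\geq2$.

For the reference $i=1$, the choice $a=2$ gives $s_3=0$, and $a=3$ gives $s_2=0$. Hence $R(X_1,X_2,X_3)=0$.

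With $X_4$ present, the choice $a=4$ gives $c=s_4=\frac23$ and $s_2=s_3=\frac16$. The reference $i=1$ then has the value $\psi(1/81)$. For $i=2,3,4$, the best choice is $a=1$, with the values $\psi(1/729)$, $\psi(1/729)$ and $\psi(4/729)$. Therefore:
\begin{equation}
R(X_1,X_2,X_3,X_4)=\frac12\log\frac{729}{728}>0.
\end{equation}
By Corollary~\ref{cor:copies}, sufficiently many copies give a value above $L$.
\end{IEEEproof}

Without $X_4$, the first stage keeps a noisy version of $A$ alone or of $B$ alone. The extra source lets the chain keep a noisy version of $A+B$, which is relevant to every source.

\subsection{Hardness of the Ordering}
For fixed $n$, evaluating \eqref{eq:main} for vectors takes a bounded number of matrix products and eigendecompositions. For growing $n$, the search over orderings is a real obstacle.

\begin{theorem}[NP-hardness]\label{thm:hard}
Given $n$, $d$, and a rational positive definite covariance matrix of $n$ jointly Gaussian vectors in $\mathbb R^d$, it is NP-hard to approximate $R(\mathbf X)$ to within one bit. This holds even if all blocks $\Sigma_{ij}$ are diagonal.
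\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:hard}.
\end{IEEEproof}

\section{The Upper Bound for Gaussian Sources}\label{sec:ub}
For three scalar Gaussian sources, $\Rub=R$ \cite[Theorem~3]{hci}. This equality does not extend to longer chains.

\begin{theorem}[Strictness and block limit]\label{thm:ub}
Let $X_1,\dotsc,X_n$ be scalar and jointly Gaussian, with $0<|\rho_{ij}|<1$ for $i\neq j$. If $n\geq4$, then:
\begin{equation}\label{eq:strict}
\Rub(\mathbf X)>R(\mathbf X).
\end{equation}
For every $n\geq3$:
\begin{equation}\label{eq:block}
\lim_{N\to\infty}\frac1N\Rub(\mathbf X^{\otimes N})=\min_i\psi\Bigl(\prod_{j\neq i}\rho_{ij}^2\Bigr),
\end{equation}
and the right side bounds $\frac1N\Rub(\mathbf X^{\otimes N})$ from above for every $N$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:ub}.
\end{IEEEproof}

The chains that prove \eqref{eq:strict} flag a rare event with a special symbol, in the spirit of flash signaling \cite{verdu}. Those that attain \eqref{eq:block} are successive-refinement codes \cite{equitz}. The successive refinability of Gaussian bottlenecks was studied in \cite{yang}.

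\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use the Shannon--Stam inequality with its equality case \cite{stam,dct,carlen}. Let $U$ and $E$ be independent random vectors in $\mathbb R^d$ with finite second moments and finite differential entropies, and let $0<\lambda<1$. Then:
\begin{equation}\label{eq:ss}
h(\sqrt\lambda\,U+\sqrt{1-\lambda}\,E)\geq\lambda h(U)+(1-\lambda)h(E),
\end{equation}
with equality if and only if $U$ and $E$ are Gaussian with the same covariance matrix.

The inequality in the first lemma is the known Gaussian bottleneck bound \cite{globerson,dikshtein} in Lagrangian form. We derive it in a way that also yields the equality case.

\begin{lemma}[Finitely many modes]\label{lem:lag}
Let $V\sim\mathcal N(0,\Id)$ in $\mathbb R^d$, and let $I(S;V)<\infty$. Let $Y_k=\sqrt{m_k}V_k+\sqrt{1-m_k}Z_k$, where $0\leq m_k<1$ and $Z\sim\mathcal N(0,\Id)$ is independent of $(S,V)$. For $\theta>0$, put $\lambda=\theta/(1+\theta)$, $\tilde\gamma_k=\max\{m_k/(1-m_k),\theta\}$, and:
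\begin{equation*}
\Delta_\theta=\frac12\sum_k\log\frac{\tilde\gamma_k}\theta,\quad
F_\theta=\frac12\sum_k\log\frac{1+\tilde\gamma_k}{1+\theta}.
\end{equation*}
Then:
\begin{equation}\label{eq:lag}
I(S;Y)\leq F_\theta+\lambda\bigl(I(S;V)-\Delta_\theta\bigr).
\end{equation}
If equality holds, then for almost every $s$ the law of $V$ given $S=s$ is Gaussian with covariance $D=\operatorname{diag}(\theta/\tilde\gamma_k)$.
\end{lemma}
\begin{IEEEproof}
Let $E\sim\mathcal N(0,D)$ be independent of $(S,V)$, and put $W=\sqrt\lambda V+\sqrt{1-\lambda}E$. The channel from $V_k$ to $W_k$ has signal-to-noise ratio $\tilde\gamma_k$, which is at least that of the channel from $V_k$ to $Y_k$. Thus $Y$ can be simulated from $W$ by scaling and adding independent noise, and $I(S;Y)\leq I(S;W)$.

Since $I(S;V)<\infty$, almost every conditional law of $V$ has a finite second moment and a finite differential entropy. Applying \eqref{eq:ss} given $S=s$ and averaging yields:
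\begin{align}
h(W|S)&\geq\lambda h(V|S)+(1-\lambda)h(E)\notag\\
&=h(E)-\lambda\bigl(I(S;V)-\Delta_\theta\bigr),
\end{align}
where we used $h(V)-h(E)=\Delta_\theta$. Moreover:
\begin{equation}
h(W)-h(E)=\frac12\sum_k\log\Bigl(\frac{\lambda\tilde\gamma_k}\theta+1-\lambda\Bigr)=F_\theta.
\end{equation}
This proves \eqref{eq:lag}. Equality in \eqref{eq:lag} forces equality in \eqref{eq:ss} for almost every $s$, which gives the last claim.
\end{IEEEproof}

\begin{lemma}[All optimizers of one stage]\label{lem:stage}
Let $V$ and $Y$ be jointly Gaussian families such that $M=K_{VY}$ is admissible and nonzero, and let $\theta=\theta(M)$. Let $(V_k)$ be an orthonormal eigenbasis of $M$ in $\mathcal H_V$, with eigenvalues $m_k$ in any order, and put $f_k=f_\theta(m_k)$. For the finitely many $k$ with $f_k>0$, define:
\begin{equation}
G_k^\circ=\sqrt{f_k}\,V_k+\sqrt{1-f_k}\,Z_k^\circ,
\end{equation}
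where the $Z_k^\circ$ are independent standard Gaussian variables, independent of everything else. Then:
\begin{enumerate}
\item $I(G^\circ;V)=J(M)$, $K_{VG^\circ}=\Phi(M)$, and $G^\circ$ is target-minimal for $Y$.
\item If $S-V-Y$ and $I(S;V)\leq J(M)$, then $I(S;Y)\leq I(G^\circ;Y)$.
\item If $I(S;Y)=I(G^\circ;Y)$ for such an $S$, then there is $G=g(S)$ such that $S-G-V$ and $(G,V)$ has the law of $(G^\circ,V)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We first pass to parallel channels. For $m_k>0$, put $Y_k=P_YV_k/\sqrt{m_k}$. These variables are orthonormal, and $P_VY_k=\sqrt{m_k}V_k$. The part of $\mathcal H_Y$ orthogonal to all $Y_k$ is also orthogonal to $\mathcal H_V$. Under $S-V-Y$, it is therefore independent of $(S,V,(Y_k))$, and we discard it. For $m_k=0$, we adjoin an independent standard Gaussian $Y_k$. Neither step changes $I(S;Y)$. We now have $Y_k=\sqrt{m_k}V_k+\sqrt{1-m_k}Z_k$ for all $k$, with i.i.d.\ standard Gaussian $Z_k$ independent of $(S,V)$.

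Define $\lambda$, $\Delta_\theta$ and $F_\theta$ as in Lemma~\ref{lem:lag}. Only modes with $m_k>\lambda$ contribute to the sums, and these are the modes with $f_k>0$. For them, $1-f_k=\theta/\gamma_k$ and $1-m_kf_k=(1+\theta)/(1+\gamma_k)$. Together with \eqref{eq:water}, this gives:
\begin{equation}
I(G^\circ;V)=\Delta_\theta=J(M),\quad I(G^\circ;Y)=F_\theta.
\end{equation}
We also have $P_VP_{G^\circ}V_k=f_kV_k$ for all $k$, so $K_{VG^\circ}=\Phi(M)$. If $Y-g(G^\circ)-G^\circ$, then $\mathbb E[Y_k|G^\circ]=\sqrt{m_kf_k}\,G_k^\circ$ is a function of $g(G^\circ)$. Hence $G^\circ$ is target-minimal, and the first claim holds.

Now let $S$ be as in the second claim. Since $\sum_km_k<\infty$, there is a finite $d$ with $m_k\leq\lambda/2$ for all $k>d$. Split $V=(V',V'')$ and $Y=(Y',Y'')$ after coordinate $d$, and put $\sigma=\Delta_\theta-I(S;V')\geq0$. Lemma~\ref{lem:lag} gives:
\begin{equation}\label{eq:head}
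I(S;Y')\leq F_\theta-\lambda\sigma.
\end{equation}
Since $V'$ and $V''$ are independent:
\begin{equation}\label{eq:tailrate}
I(S,V';V'')=I(S;V)-I(S;V')\leq\sigma.
\end{equation}
We apply Lemma~\ref{lem:lag} to the modes $d+1,\dotsc,d'$, with the auxiliary $(S,V')$ and with the parameter $\theta'$ given by $\theta'/(1+\theta')=\lambda/2$. For these modes, $\Delta_{\theta'}=F_{\theta'}=0$. Letting $d'$ exhaust the remaining modes gives $I(S,V';Y'')\leq\lambda\sigma/2$. Because $Y'$ is generated from $V'$ with independent noise:
\begin{equation}
I(S;Y''|Y')\leq I(S,Y';Y'')\leq I(S,V';Y'').
\end{equation}
Adding \eqref{eq:head} yields $I(S;Y)\leq F_\theta-\lambda\sigma/2$, which proves the second claim.

Suppose that $I(S;Y)=F_\theta$. Then $\sigma=0$, so $V''$ is independent of $(S,V')$ by \eqref{eq:tailrate}, and \eqref{eq:head} is an equality. By Lemma~\ref{lem:lag}, $V'=\mu+E$, where $\mu=\mathbb E[V'|S]$ and $E\sim\mathcal N(0,D)$ is independent of $S$, with $D=\operatorname{diag}(1-f_k)$. Dividing characteristic functions shows that $\mu\sim\mathcal N(0,\Id-D)$. In particular, $\mu_k=0$ when $f_k=0$. For the other $k$, put $G_k=\mu_k/\sqrt{f_k}$. The conditional law of $V$ given $S$ depends only on $G$. The pair $(G,V)$ is Gaussian and has the same covariances as $(G^\circ,V)$. This proves the third claim.
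\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix $i$ and $\pi$. We show by induction, with or without (TM), that $T_\ell$ has a statistic $V=g(T_\ell)$ that is jointly Gaussian with $\mathbf X$ and satisfies:
\begin{equation}\label{eq:ind}
T_\ell-V-\mathbf X,\quad V-X_i-\mathbf X,\quad K_{X_iV}=Q_\ell.
\end{equation}
For $\ell=1$, take $V=X_i$.

Assume \eqref{eq:ind}, and let $A=P_{X_i}|_{\mathcal H_V}$, so that $AA^*=Q_\ell$. For $v\in\mathcal H_V$ and $j\neq i$, the chain $V-X_i-\mathbf X$ gives $P_{X_j}v=P_{X_j}Av$. Taking squared norms yields $K_{VX_j}=A^*K_{ij}A$. Use the polar decomposition $A=Q_\ell^{1/2}U$, where $U$ is a partial isometry and $UU^*$ projects onto the closure of the range of $Q_\ell$. Then:
\begin{equation}\label{eq:polar}
K_{VX_j}=U^*M^{(j)}U,\quad M^{(j)}\triangleq Q_\ell^{1/2}K_{ij}Q_\ell^{1/2}.
\end{equation}
The operator $M^{(j)}$ is admissible because $0\preceq Q_\ell\preceq\Id$. Since $UU^*M^{(j)}=M^{(j)}$, the operators $K_{VX_j}$ and $M^{(j)}$ have the same positive eigenvalues, with multiplicities, and $\Phi(K_{VX_j})=U^*\Phi(M^{(j)})U$. In particular:
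\begin{equation}
I(T_\ell;X_j)=I(V;X_j)=J(M^{(j)}),
\end{equation}
which is \eqref{eq:allinfo}.

Let $\ell\leq n-2$ and $a=\pi(\ell)$. If $M^{(a)}=0$, the budget is zero. Every $S$ satisfying (MC) and (IM) is then independent of $\mathbf X$, a constant is optimal, and (TM) forces $S$ to be constant. Thus \eqref{eq:ind} holds at stage $\ell+1$ with the zero statistic and $Q_{\ell+1}=0$.

Otherwise, apply Lemma~\ref{lem:stage} to $V$ and $Y=X_a$. If $S$ satisfies (MC) and (IM), then $S-V-\mathbf X$ by \eqref{eq:ind}, and:
\begin{equation}
I(S;V)\leq I(S;T_\ell)\leq J(M^{(a)}).
\end{equation}
Hence $I(S;X_a)\leq I(G^\circ;X_a)$. The auxiliary $G^\circ$ satisfies all three constraints, since $I(G^\circ;T_\ell)=I(G^\circ;V)$. The maximum is therefore attained, and it is the same with or without (TM).

Let $T_{\ell+1}$ be any maximizer, and let $G$ be its statistic from Lemma~\ref{lem:stage}. The chains $T_{\ell+1}-G-V$ and $T_{\ell+1}-V-\mathbf X$ combine to:
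\begin{equation}
T_{\ell+1}-G-V-\mathbf X.
\end{equation}
So $(G,V,\mathbf X)$ has the Gaussian law of $(G^\circ,V,\mathbf X)$, and $G-X_i-\mathbf X$. For $x\in\mathcal H_{X_i}$, we have $P_Gx=P_GP_Vx=P_GA^*x$. It follows that:
\begin{align}
K_{X_iG}&=AK_{VG}A^*=AU^*\Phi(M^{(a)})UA^*\notag\\
&=Q_\ell^{1/2}\Phi(M^{(a)})Q_\ell^{1/2}=Q_{\ell+1}.
\end{align}
This proves \eqref{eq:ind} at stage $\ell+1$. Under (TM), the chain $X_a-G-T_{\ell+1}$ also shows that $T_{\ell+1}$ is equivalent to the finite-dimensional vector $G$.

All optimal chains for $(i,\pi)$ thus have the same terminal value, and substituting \eqref{eq:allinfo} into \eqref{eq:def} gives \eqref{eq:main}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
We first show that the recursion is almost linear for nearly identical sources. Let $n\geq7$, and let $b_{vk}\in[0,1]$ be given for sources $v=1,\dotsc,n$ and coordinates $k=1,\dotsc,d$. Call $k$ \emph{private} to $v$ if $b_{vk}=1$ and $b_{uk}=0$ for all $u\neq v$. Put $\delta=2^{-2nd}$, $w_{vk}=b_{vk}+\delta$, and:
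\begin{equation}\label{eq:instance}
X_{v,k}=U_k+\sqrt{\delta w_{vk}}\,Z_{vk},
\end{equation}
with independent standard Gaussian $U_k$ and $Z_{vk}$. The covariance matrix is positive definite with diagonal blocks, and it is rational if the $b_{vk}$ are. For a reference $i$ and an ordering $\pi$, define weights and a cost by:
\begin{gather}
(\omega_i,\omega_{\pi(1)},\dotsc,\omega_{\pi(n-1)})=(2^{n-2},2^{n-3},\dotsc,2,1,1),\notag\\
C(i,\pi)=\sum_{k=1}^d\log\sum_v\omega_vb_{vk}.\label{eq:cost}
\end{gather}

\begin{lemma}[Nearly identical sources]\label{lem:high}
Suppose that every source has a private coordinate, and that $\max_vb_{vk}\geq2^{-n}$ for every $k$. Then each of the $d$ terms in \eqref{eq:cost} lies in $[-n,n]$, and:
\begin{equation}
\Bigl|R(\mathbf X)-nd^2+\frac12\max_i\min_\pi C(i,\pi)\Bigr|<0.01.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first claim holds because $\omega_v\geq1$ and $\sum_v\omega_v=2^{n-1}$.

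Fix $i$ and $\pi$. All operators in \eqref{eq:rec} are diagonal. The $k$th entry of $K_{ij}$ is $1/(1+s_{jk})$, where $s_{jk}=(1+\delta w_{ik})(1+\delta w_{jk})-1$. With $\bar s_{jk}=\delta(w_{ik}+w_{jk})$, we have:
\begin{equation}
\bar s_{jk}\leq s_{jk}\leq(1+\delta)\bar s_{jk}\leq5\delta.
\end{equation}
Write the entries of $Q_\ell$ as $1-e_{\ell k}$. The entries $m_k$ of $Q_\ell K_{ij}$ satisfy:
\begin{equation}\label{eq:mk}
1-m_k=\frac{e_{\ell k}+s_{jk}}{1+s_{jk}}.
\end{equation}

Let $\xi=2^{n+1}\delta$, and suppose that $e_{\ell k}\leq5(2^{\ell-1}-1)\delta$ for all $k$, as is true for $\ell=1$. For $j=\pi(\ell)$, we then have $m_k\geq1-\xi\geq\frac12$, and so $\gamma_k\geq1$ for all $k$. The geometric mean $\theta_\ell\in[1-\xi,1]$ of the $m_k$ therefore solves \eqref{eq:water}, and \eqref{eq:rec} becomes:
\begin{equation}\label{eq:erec}
e_{\ell+1,k}=(1+\theta_\ell)e_{\ell k}+\theta_\ell s_{\pi(\ell)k}.
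\end{equation}
This gives the assumed bound at stage $\ell+1$, so \eqref{eq:erec} holds at all stages.

Define $\bar e_{1k}=0$ and $\bar e_{\ell+1,k}=2\bar e_{\ell k}+\bar s_{\pi(\ell)k}$. By induction:
\begin{equation}
(1-\xi)^{\ell-1}\bar e_{\ell k}\leq e_{\ell k}\leq(1+\xi)\bar e_{\ell k}.
\end{equation}
For $\ell=n-1$, the ratio of \eqref{eq:mk} to $\bar e_{n-1,k}+\bar s_{jk}$ thus lies between $(1-\xi)^n$ and $1+\xi$. Solving the linear recursion gives $\bar e_{n-1,k}+\bar s_{jk}=\delta\sum_v\omega_v^{(j)}w_{vk}$, where $\omega^{(j)}$ is obtained from $\omega$ by moving the unit weight of $\pi(n-1)$ to $j$. By \eqref{eq:allinfo}:
\begin{gather}
\bigl|I(T_{n-1};X_j)-nd^2+\tfrac12C_j\bigr|\leq dn\xi,\\
C_j\triangleq\sum_k\log\Bigl(2^{n-1}\delta+\sum_v\omega_v^{(j)}b_{vk}\Bigr).
\end{gather}

Each term of $C_j$ is at most $n$. If $j\neq\pi(n-1)$, a private coordinate of $\pi(n-1)$ contributes $n-1-2nd$, so $C_j<-nd$. If $j=\pi(n-1)$, then:
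\begin{equation}
-nd\leq C(i,\pi)\leq C_j\leq C(i,\pi)+d\,2^{2n}\delta.
\end{equation}
Hence $\max_{j\neq i}C_j$ is attained at $j=\pi(n-1)$. The terminal value differs from $nd^2-\frac12C(i,\pi)$ by at most $dn\xi+d\,2^{2n}\delta$, which is below $0.01$ because $d\geq n\geq7$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}]
Computing the size of a maximum cut of an unweighted graph is NP-hard \cite{gjs}. Take a graph with vertices $1,\dotsc,\nu$ and $\mu\geq1$ edges. We use $n=2\nu+3$ sources: a root $o$, and a pair $t^+,t^-$ for each $t=0,\dotsc,\nu$. There are three kinds of coordinates, and all unspecified $b_{vk}$ are zero.
\begin{enumerate}
\item Each edge $\{s,t\}$ has two coordinates. In the first, $b_{s^+k}=2^{1-2s}$ and $b_{t^-k}=2^{1-2t}$. In the second, the signs are exchanged.
\item Each of $t^+$ and $t^-$ has $(\nu+1-t)L$ private coordinates, where $L=4\mu n+1$.
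\item The root has $2nd_0+1$ private coordinates, where $d_0$ is the number of coordinates of the first two kinds.
\end{enumerate}
The instance \eqref{eq:instance} has polynomial size, and Lemma~\ref{lem:high} applies.

A coordinate private to $v$ contributes $\log\omega_v$ to the cost. For the root, this is $n-2$ if $i=o$, and at most $n-3$ otherwise. The other coordinates contribute a total in $[-nd_0,nd_0]$. Hence $\max_i\min_\pi C(i,\pi)$ is attained at $i=o$.

For $i=o$, an ordering assigns the exponents $0,0,1,\dotsc,2\nu$ to the other sources. The total cost of the coordinates of the second kind is a multiple of $L$. If a source in a pair of smaller index has a strictly larger exponent than one in a pair of larger index, exchanging the two lowers this cost. It is therefore minimal exactly when pair $0$ receives the exponents $0,0$ and each pair $t\geq1$ receives $2t-1$ and $2t$. Its minimum is:
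\begin{equation}
C_0=L\sum_{t=1}^\nu(\nu+1-t)(4t-1).
\end{equation}
The edge coordinates can change the cost by at most $4\mu n<L$, so every minimizing ordering has this form.

Such an ordering specifies $y_t=2^{1-2t}\omega_{t^+}\in\{1,2\}$ for each vertex, with $2^{1-2t}\omega_{t^-}=3-y_t$, and every $y\in\{1,2\}^\nu$ occurs. The edge $\{s,t\}$ contributes:
\begin{equation*}
\log(y_s+3-y_t)+\log(3-y_s+y_t)=\log\bigl(9-(y_s-y_t)^2\bigr).
\end{equation*}
This is $\log8$ if $y$ cuts the edge and $\log9$ otherwise. If $\chi$ is the size of a maximum cut, Lemma~\ref{lem:high} gives:
\begin{equation}
\Bigl|R(\mathbf X)-nd^2+\frac{C_0+\mu\log9}2-\frac\chi2\log\frac98\Bigr|<0.01.
\end{equation}
By Corollary~\ref{cor:copies}, an estimate of $R(\mathbf X^{\otimes40})$ to within one bit gives $R(\mathbf X)$ to within $0.025$. Since $0.035<\frac14\log\frac98$, this determines $\chi$.
\end{IEEEproof}

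\subsection{Proof of Theorem~\ref{thm:ub}}\label{app:ub}
Normalize the sources to zero mean and unit variance. Fix $i$ and $\pi$, and write $X=X_i$ and $r_\ell=\rho_{i\pi(\ell)}^2$.

\subsubsection{Strictness}
In this part, information is measured in nats, so $\psi(x)=-\frac12\ln(1-x)$ and $\psi'(x)=1/(2(1-x))$. For $a_1,\dotsc,a_{n-2}\in(0,1)$, consider the Gaussian chain:
\begin{equation}
T_1=X,\quad T_{\ell+1}=\sqrt{a_\ell}\,T_\ell+\sqrt{1-a_\ell}\,Z_\ell,
\end{equation}
with independent standard Gaussian $Z_\ell$. The squared correlation of $T_\ell$ and $X$ is $q_\ell=a_1\cdots a_{\ell-1}$.

Let $\mathcal B=\{X>t\}$. Put $\hat T_1=X$. For $\ell\geq2$, let $\hat T_\ell$ equal $T_\ell$ off $\mathcal B$ and a special symbol on $\mathcal B$. This chain satisfies (MC), since each stage after the first can pass the symbol on. With $\varphi$ the standard Gaussian density, define:
\begin{equation*}
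\varepsilon=\mathbb P(\mathcal B),\quad
\eta=\tfrac12\mathbb E[(X^2-1)1_{\mathcal B}]=\tfrac12t\varphi(t).
\end{equation*}
As $t\to\infty$, we have $\varepsilon\sim\varphi(t)/t$. Hence $\varepsilon=o(\eta)$ and $H(1_{\mathcal B})=\eta+o(\eta)$.

\begin{lemma}[Flagging a rare event]\label{lem:flag}
Let $j\neq i$ and $r=\rho_{ij}^2$. As $t\to\infty$, uniformly for $(a_\ell)$ in compact subsets of $(0,1)^{n-2}$:
\begin{align}
I(\hat T_{\ell+1};\hat T_\ell)&=\psi(a_\ell)+(1-q_{\ell+1})\eta+o(\eta),\label{eq:f1}\\
I(\hat T_\ell;X_j)&=\psi(q_\ell r)+\frac{r(1-q_\ell)^2}{1-q_\ell r}\,\eta+o(\eta).\label{eq:f2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $W$ be jointly Gaussian with $X$ and have a density $p_W$. With $v(W)=\operatorname{Var}(\mathbb E[X|W])$, whitening $W$ shows that:
\begin{equation}
\mathbb E[-\ln p_W(W)\,|\,X]=h(W)+\tfrac12v(W)(X^2-1).
\end{equation}
For such a pair $W=(A,B)$, the information density $\iota=\ln\frac{p_{AB}}{p_Ap_B}$ thus satisfies $\mathbb E[\iota|X]=I(A;B)+\frac\kappa2(X^2-1)$, where $\kappa=v(A)+v(B)-v(A,B)$.

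Let $I(A;B|\mathcal B^c)$ be the mutual information under the law conditioned on $\mathcal B^c$. It equals $\mathbb E[\iota|\mathcal B^c]+D_{AB}-D_A-D_B$, where each $D$ is the relative entropy of a conditioned law with respect to the unconditioned one. Each $D$ lies in $[0,-\ln(1-\varepsilon)]$. Therefore:
\begin{equation}\label{eq:cond}
(1-\varepsilon)I(A;B|\mathcal B^c)=I(A;B)-\kappa\eta+O(\varepsilon),
\end{equation}
uniformly as long as $I(A;B)$ is bounded.

The indicator $1_{\mathcal B}$ is a function of each $\hat T_\ell$, so:
\begin{equation*}
I(\hat T_{\ell+1};\hat T_\ell)=H(1_{\mathcal B})+(1-\varepsilon)I(T_{\ell+1};T_\ell|\mathcal B^c).
\end{equation*}
Here $v(T_\ell,T_{\ell+1})=v(T_\ell)=q_\ell$, so $\kappa=q_{\ell+1}$, and \eqref{eq:f1} follows.

Equation \eqref{eq:f2} is exact for $\ell=1$. For $\ell\geq2$:
\begin{equation*}
I(\hat T_\ell;X_j)=I(1_{\mathcal B};X_j)+(1-\varepsilon)I(T_\ell;X_j|\mathcal B^c).
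\end{equation*}
The first term is $\varepsilon D(P_{X_j|\mathcal B}\|P_{X_j})+O(\varepsilon)$. Given $\mathcal B$, the variable $X_j$ has second moment $1+2r\eta/\varepsilon$. Its differential entropy stays bounded, since its variance is at most one and it contains independent Gaussian noise of variance $1-r$. The first term is therefore $r\eta+O(\varepsilon)$. For the second term, Gaussian regression gives:
\begin{equation}
v(T_\ell,X_j)=q_\ell+\frac{r(1-q_\ell)^2}{1-q_\ell r}.
\end{equation}
Using \eqref{eq:cond} with $\kappa=q_\ell+r-v(T_\ell,X_j)$ proves \eqref{eq:f2}.
\end{IEEEproof}

From now on, let $a_\ell$ and $q_\ell$ be the parameters of the optimal chain, so that $q_1=1$, $a_\ell=q_\ell r_\ell$ and $q_{\ell+1}=a_\ell q_\ell$. By Theorem~\ref{thm:main}, its terminal value is $\min_{j\neq i}\psi(q_{n-1}\rho_{ij}^2)$.

We apply Lemma~\ref{lem:flag} with the parameters $a_\ell+\alpha_\ell\eta$, for constants $\alpha_\ell$ to be chosen. The squared correlations become $q_\ell+x_\ell\eta+o(\eta)$, where $x_1=0$ and $x_{\ell+1}=a_\ell x_\ell+q_\ell\alpha_\ell$. Put $y_\ell=x_\ell+2(1-q_\ell)^2$ and $\beta_\ell=2(1-a_\ell)(1-q_{\ell+1})$. Then:
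\begin{align}
I(\hat T_{\ell+1};\hat T_\ell)&=\psi(a_\ell)+\psi'(a_\ell)(\alpha_\ell+\beta_\ell)\eta+o(\eta),\\
I(\hat T_\ell;X_j)&=\psi(q_\ell r)+\psi'(q_\ell r)\,ry_\ell\,\eta+o(\eta).\label{eq:gain}
\end{align}
Fix $\zeta>0$, and choose successively $\alpha_\ell=r_\ell y_\ell-\beta_\ell-\zeta$. The IM constraint at stage $\ell$ then has slack $\psi'(a_\ell)\zeta\eta+o(\eta)$, so the chain is feasible for large $t$. Substituting this choice into the recursion for $x_\ell$ gives $y_1=0$ and:
\begin{equation}
y_{\ell+1}=2a_\ell y_\ell+2(1-a_\ell)(1-q_\ell)-q_\ell\zeta.
\end{equation}
At $\zeta=0$, we have $y_2=0$, and $y_\ell>0$ for all $\ell\geq3$ because $q_\ell<1$ for $\ell\geq2$. If $n\geq4$, a small $\zeta>0$ therefore gives $y_{n-1}>0$. By \eqref{eq:gain}, for large $t$:
\begin{equation}
I(\hat T_{n-1};X_j)>\psi(q_{n-1}\rho_{ij}^2),\quad j\neq i.
\end{equation}
This strict improvement holds for each of the finitely many pairs $(i,\pi)$, which proves \eqref{eq:strict}.

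\subsubsection{Converse for blocks}
Let $V$ and $Y_j$ denote the blocks of $N$ copies of $X_i$ and $X_j$, and let $r=\rho_{ij}^2$. For $0<q<1$, apply Lemma~\ref{lem:lag} with all $m_k=r$ and $\theta=(1-q)r/(1-r)$. Then $\Delta_\theta=N\psi(q)$ and $F_\theta=N\psi(qr)$. Hence, under $S-V-Y_j$:
\begin{equation}\label{eq:contract}
I(S;V)\leq N\psi(q)\ \Longrightarrow\ I(S;Y_j)\leq N\psi(qr).
\end{equation}
Every feasible chain satisfies:
\begin{equation}
I(T_{\ell+1};V)\leq I(T_{\ell+1};T_\ell)\leq I(T_\ell;Y_{\pi(\ell)}).
\end{equation}
Starting from $I(T_1;Y_{\pi(1)})=N\psi(r_1)$ and using \eqref{eq:contract}, we obtain $I(T_\ell;Y_{\pi(\ell)})\leq N\psi(r_1\cdots r_\ell)$ by induction. The case $\ell=n-1$ bounds the terminal value by $N\psi(\prod_{j\neq i}\rho_{ij}^2)$, for every $N$ and every ordering.

\subsubsection{Achievability for blocks}
Choose $\pi$ so that $r_{n-1}$ is the smallest $r_\ell$. Fix $0<c<1$, and now let $q_1=1$ and $q_{\ell+1}=cq_\ell r_\ell$.

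By a theorem of Rogers \cite{rogers}, a ball of radius $\tau>1$ in $\mathbb R^N$, $N\geq9$, can be covered by at most $c_0N^{5/2}\tau^N$ unit balls, where $c_0$ is an absolute constant. Start with the centered ball of squared radius $b=N+N^{3/4}$, and cover it by balls of squared radius $b(1-q_{n-1})$. Cover each of these by balls of squared radius $b(1-q_{n-2})$, and continue down to $b(1-q_2)$.

If $\|V\|^2\leq b$, select at each level the first ball that contains $V$ among those covering the ball selected before. For $\ell\geq2$, let $T_\ell$ be the list of selections at the levels $n-1,\dotsc,\ell$, and let $\hat V_\ell$ be the center of the last of these balls. If $\|V\|^2>b$, let $T_\ell$ be a special symbol and $\hat V_\ell=0$. Chebyshev's inequality and the Cauchy--Schwarz inequality give $\mathbb E[\|V\|^21_{\{\|V\|^2>b\}}]=o(N)$. Hence, for $\ell\geq2$:
\begin{align}
H(T_\ell)&\leq N\psi(q_\ell)+o(N),\\
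\mathbb E\|V-\hat V_\ell\|^2&\leq N(1-q_\ell)+o(N).
\end{align}
Thus $\mathbb E\|Y_j-\rho_{ij}\hat V_\ell\|^2\leq N(1-q_\ell\rho_{ij}^2)+o(N)$, and the Gaussian maximum-entropy bound yields:
\begin{equation}\label{eq:ach}
I(T_\ell;Y_j)\geq N\psi(q_\ell\rho_{ij}^2)-o(N),\quad j\neq i.
\end{equation}
This also holds for $T_1=V$. Each $T_{\ell+1}$ is a function of $T_\ell$, so (MC) holds, and:
\begin{equation}
I(T_{\ell+1};T_\ell)=H(T_{\ell+1})\leq N\psi(cq_\ell r_\ell)+o(N).
\end{equation}
Since $c<1$, comparison with \eqref{eq:ach} shows that (IM) holds for large $N$. The terminal value is at least $N\psi(c^{n-2}r_1\cdots r_{n-1})-o(N)$. Letting $c\to1$ and minimizing over $i$ proves \eqref{eq:block}. \hfill$\square$

\section*{Conclusions}
We determined the HCI of all jointly Gaussian vectors and sequences with finite pairwise mutual informations. Beyond the scalar case, it is not monotone in the collection of sources, and it is NP-hard to compute. For scalar Gaussian sources with absolute correlations in $(0,1)$, the relaxed upper bound is strict from four sources on, and its block limit has a product form. The exact value of that bound for a single sample and $n\geq4$ remains open.

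\end{document}
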